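\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{EFX Allocation of Chores When All but One Agent\\ Have Collective Additive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study allocations of indivisible chores that are envy-free up to any chore (EFX). An additive cost function is \emph{collective} if no chore costs more than two other chores together. Yin and Mehta proved that an EFX allocation exists for three agents when two of them have collective additive costs and order the chores identically. We remove the ordering assumption and allow any number $n$ of agents: if $n-1$ agents have collective additive costs and the last has any monotone cost function, then an EFX allocation exists and can be found in polynomial time. A more general form of this theorem also contains the result of Kobayashi, Mahara and Sakamoto for $n-1$ identically ordered agents.

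For three agents, two additive and one monotone, we show that EFX also exists whenever one of the additive agents has all her chore costs within a factor $3/2$. Finally, for $n$ monotone agents, envy-freeness up to transferring any chore (tEFX) is achievable if $n-1$ of them are additive with cost ratio at most $3$, or if $n-2$ of them are additive with cost ratio at most $2$.
\end{abstract}

\section{Introduction}

Fair division asks how a set $M$ of $m$ items should be shared among $n$ agents with different preferences. When the items are chores, agent $i$ has a monotone cost function $c_i:2^M\to\mathbb R_{\ge0}$ and prefers bundles of lower cost. An allocation is \emph{envy-free} if nobody prefers another agent's bundle to her own. A single chore and two agents already rule this out, so work on indivisible items concentrates on relaxations.

\paragraph{Envy-freeness up to \emph{one} item (EF1).}
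Here every instance of envy must vanish once a suitable item is deleted. Such allocations always exist, for goods \cite{LMMS} and for chores \cite{BSV}. The guarantee can be weak, because the deleted item may be very large.

\paragraph{Envy-freeness up to \emph{any} item (EFX) for goods.}
Caragiannis et al.\ \cite{CKMPSW} proposed that envy should vanish whichever item is deleted from the envied bundle. EFX allocations of goods exist for three additive agents \cite{CGM}, and even for one additive and two monotone agents \cite{AACGMM}. They can fail to exist for three monotone agents \cite{AMM}.

\paragraph{EFX for chores.}
For chores, the item is deleted from the envious agent's own bundle. EFX can fail for three superadditive agents \cite{CS}. He and Tao \cite{HT} showed that it can fail for $n$ additive agents for every $n\ge4$. An existence theorem for all $n$ therefore has to restrict the costs. For three additive agents the problem is open. Zhang settled it for $m\le8$ \cite{Z1}, and under a condition relating the three cost functions that covers cost matrices of rank at most two \cite{Z2}.

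The results closest to ours leave one agent unrestricted. Yin and Mehta \cite{YM} proved existence for three agents when two of them are additive, are collective, and have an identical ordering (IDO) of the chores. Their algorithm is pseudo-polynomial. Kobayashi, Mahara and Sakamoto \cite{KMS}, extending Li, Li and Wu \cite{LLW}, showed that collectivity can be dropped: $n-1$ additive IDO agents and one monotone agent always have an EFX allocation. Both proofs depend on the common ordering.

\paragraph{Envy-freeness up to \emph{transferring} any chore (tEFX).}
In this weaker notion the deleted chore is also added to the envied bundle. Call an additive cost function \emph{$\alpha$-ratio-bounded} if its chore costs are within a factor $\alpha$ of each other. Yin and Mehta \cite{YM} obtained tEFX for three agents of whom two are $2$-ratio-bounded. Afshinmehr, Ansaripour, Danaei and Mehlhorn \cite{AADM} showed that one such agent suffices, and extended this to groups of identical agents.

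\subsection{Our Contributions}

In the following statements, every agent on whom no condition is placed has an arbitrary monotone cost function.

\paragraph{EFX without an identical ordering.}
For every $n$, if $n-1$ agents are additive and collective, then an EFX allocation can be computed in polynomial time (Corollary~\ref{cor:main}). Their rankings of the chores may be unrelated. For $n=3$, this removes the IDO assumption from the first theorem of \cite{YM} and strengthens the conclusion of the second from tEFX to EFX. To our knowledge the result is new even when the last agent is additive.

Our main theorem, Theorem~\ref{thm:main}, is more general. It requires collectivity only after the deletion of a set of cheapest chores on whose order the $n-1$ agents agree. When this set is all of $M$, we recover the IDO theorem of \cite{KMS}. The bundles are computed without consulting the last agent, who may then take whichever one she likes.

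\paragraph{EFX with a ratio bound on a single agent.}
For three agents, EFX exists if one agent is $3/2$-ratio-bounded and a second is additive (Theorem~\ref{thm:three}). In particular, three additive agents have an EFX allocation as soon as any one of them is $3/2$-ratio-bounded. In contrast with goods, one additive and two monotone agents may have no EFX allocation (Proposition~\ref{prop:counter}).

\paragraph{tEFX under weaker constraints.}
For every $n$, a tEFX allocation exists if $n-1$ agents are $3$-ratio-bounded (Corollary~\ref{cor:main}), or if $n-2$ agents are $2$-ratio-bounded (Theorem~\ref{thm:tefx}). The latter extends the three-agent theorem of \cite{AADM} to any number of distinct cost functions.

\section{Preliminaries}

There are $n\ge2$ agents. Every cost function is monotone and satisfies $c_i(\emptyset)=0$. It is \emph{additive} if $c_i(S)=\sum_{x\in S}c_i(x)$, where $c_i(x)=c_i(\{x\})$. We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$.

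We build bundles first and assign them to agents afterwards. Let $V=\{1,\dots,n\}$ index the bundles of a partition $X=(X_v)_{v\in V}$ of a subset of $M$. Bundles may be empty, and we often refer to a bundle by its index. Put $\mu_i=\min_{v}c_i(X_v)$. A bundle of cost $\mu_i$ is a \emph{favorite} of agent $i$.

\begin{definition}
The bundle $X_v$ is \emph{EFX-feasible} for agent $i$ if $c_i(X_v-e)\le c_i(X_u)$ for all $e\in X_v$ and $u\ne v$. It is \emph{tEFX-feasible} if $c_i(X_v-e)\le c_i(X_u+e)$ for all such $e$ and $u$. An allocation is a partition of $M$ with one bundle assigned to each agent. It is (t)EFX if every agent's bundle is (t)EFX-feasible for her.
\end{definition}

By monotonicity, favorites are EFX-feasible, and EFX-feasible bundles are tEFX-feasible. For additive $c_i$ and $\lambda\ge1$, call $X_v$ \emph{$\lambda$-feasible} for $i$ if
\[
c_i(X_v)-\mu_i\le\lambda\,c_i(e)\qquad\text{for all }e\in X_v .
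\]
This is EFX-feasibility when $\lambda=1$ and tEFX-feasibility when $\lambda=2$.

\paragraph{Letting one agent choose first.}
We use the \emph{secretive agent} model, which Arunachaleswaran, Barman and Rathi \cite{ABR} applied to EF1 allocations of goods. The following is their criterion, phrased in terms of trees. Let $A$ be a set of $|V|-1$ agents. We say that sets $L_i\subseteq V$, $i\in A$, \emph{span} $V$ if one can choose a two-element subset of each $L_i$ so that the chosen pairs are the edges of a spanning tree on $V$.

\begin{lemma}\label{lem:match}
If $(L_i)_{i\in A}$ span $V$, then for every $v\in V$ there is a bijection $\pi:A\to V\setminus\{v\}$ with $\pi(i)\in L_i$ for all $i$.
\end{lemma}
\begin{proof}
Root the tree at $v$, and give each agent the endpoint of her edge that is farther from the root.
\end{proof}

We will use the following properties of cost functions.

\begin{definition}
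Let $c$ and $c_1,\dots,c_{n-1}$ be additive, and let $\lambda\ge1$.
\begin{itemize}
\item $c$ is \emph{$\lambda$-collective on $K\subseteq M$} if
\begin{equation}\label{eq:coll}
c(x)-c(y)\le\lambda\,c(e)
\end{equation}
for all distinct $x,y,e\in K$. It is \emph{collective} if it is $1$-collective on $M$.
\item $c$ is \emph{$\alpha$-ratio-bounded} if $0<c(x)\le\alpha\,c(y)$ for all $x,y\in M$.
\item A sequence $t_1,\dots,t_k$ of distinct chores is a \emph{common tail} of $c_1,\dots,c_{n-1}$ if $c_i(t_j)\le c_i(e)$ for all $i<n$, all $j$, and all $e\in M\setminus\{t_j,\dots,t_k\}$.
\end{itemize}
\end{definition}

Inequality \eqref{eq:coll} also holds when $e=x$, since $\lambda\ge1$. Our notion of collectivity is slightly weaker than that of \cite{YM}, where the inequality is strict. A $(1+\lambda)$-ratio-bounded function is $\lambda$-collective on $M$. The empty sequence is always a common tail, and IDO functions have a common tail containing every chore.

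\section{Technical Overview}

If all $n$ agents have nearly uniform costs, they can take turns picking chores. He and Tao \cite[Section~5]{HT} observe that round robin gives EFX for bi-valued costs of ratio at most $2$, provided that a suitably ordered incomplete round comes first. We borrow the idea of starting with the incomplete round. However, round robin gives no guarantee to an unrestricted agent. She must be free to take any bundle, so the owners of the bundles are unknown while the bundles are being built.

We therefore maintain the invariant that the bundles acceptable to the first $n-1$ agents span $V$. A round adds one chore to every bundle. Roughly speaking, collectivity ensures that a bundle stays acceptable to an agent if it receives a chore no costlier than those given to the acceptable bundles she prefers to it. These demands of different agents may conflict. The main new step, Lemma~\ref{lem:records}, shows that enough of them can always be met to retain a spanning tree, however the agents rank the new chores. The same lemma inserts the common tail; that step is a secretive form of \cite[Lemma~4.2]{KMS}.

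The other two existence proofs use a potential on partitions, in the spirit of \cite{AACGMM,YM,AADM}. We maximize the cost of a monotone agent's favorite bundle over a family of partitions that are suitable for the additive agents. In Section~\ref{sec:three} we also set aside a cheapest chore of one agent, as in \cite{KMS,Z2}. She can always add it to her favorite bundle, and doing so reduces the ratio-bounded agent's envy toward her.

\section{EFX Existence for $n-1$ Collective Cost Functions}

Fix $\lambda\ge1$. This section uses two assumptions, neither of which involves agent $n$.

\begin{assumption}[Additivity]\label{as:add}
The functions $c_1,\dots,c_{n-1}$ are additive.
\end{assumption}

\begin{assumption}[Collectivity outside a common tail]\label{as:coll}
The functions $c_1,\dots,c_{n-1}$ have a common tail $t_1,\dots,t_k$, possibly empty, such that each of them is $\lambda$-collective on $K=M\setminus\{t_1,\dots,t_k\}$.
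\end{assumption}

We begin with a combinatorial lemma. A \emph{list} is a linearly ordered subset of $V$. Suppose that agent $i$ has a list $L_i$ and assigns a real \emph{key} $\kappa_i(r)$ to each element $r$ of a set $R$ of $|V|$ \emph{tokens}. Given a bijection $\rho:V\to R$, call $v\in L_i$ a \emph{record} for $i$ if
\[
\kappa_i(\rho(v))\le\kappa_i(\rho(u))\qquad\text{for every $u$ that precedes $v$ in $L_i$.}
\]

\begin{lemma}\label{lem:records}
Let $V$ be any finite nonempty set, and suppose that the lists of $|V|-1$ agents span $V$. For any tokens and keys, there is a bijection $\rho:V\to R$ such that the agents' sets of records span $V$.
\end{lemma}

\begin{proof}
For $W\subseteq V$, let $a(W)$ be the number of agents with $L_i\subseteq W$. A tree has at most $|W|-1$ edges inside a nonempty set $W$, so
\begin{equation}\label{eq:hall}
a(W)\le|W|-1\qquad\text{for all nonempty }W\subseteq V .
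\end{equation}

\emph{Step 1: shorten the lists.}
As long as the last entry of some list can be deleted without violating \eqref{eq:hall}, delete it. A record of a shortened list is a record of the original list, so from now on $L_i$ and $a$ refer to the shortened lists. Applying \eqref{eq:hall} to singletons shows that every list has at least two entries. Let $f_i$ be the first entry of $L_i$ and $\ell_i$ the last.

Call a nonempty set $W$ \emph{tight} if $a(W)=|W|-1$. If two tight sets $W,W'$ intersect, then
\[
a(W\cap W')+a(W\cup W')\ge a(W)+a(W')=|W\cap W'|+|W\cup W'|-2,
\]
so $W\cap W'$ is tight by \eqref{eq:hall}. Since $\ell_i$ cannot be deleted, some tight set contains $L_i-\ell_i$ but not $\ell_i$. Let $W_i$ be the intersection of all tight sets containing $L_i-\ell_i$. All of them contain $f_i$, so $W_i$ is tight. Moreover, $\ell_i\notin W_i$.

\emph{Step 2: merge tight sets.}
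We maintain a partition of $V$ into tight parts, starting with the singletons. An agent is \emph{crossing} if her list is not contained in one part. With $p$ parts, exactly $(|V|-1)-(|V|-p)=p-1$ agents are crossing.

Suppose that $p\ge2$, and choose a crossing agent $i$ with $|W_i|$ minimum. We claim that $W_i$ lies in one part. If it met $q\ge2$ parts, then \eqref{eq:hall}, applied to the $q$ intersections, would show that at most $|W_i|-q$ non-crossing agents have their lists in $W_i$. As $W_i$ is tight, some crossing agent $j$ would have $L_j\subseteq W_i$. Then $W_j\subseteq W_i-\ell_j$, contrary to the choice of $i$.

Hence there is a crossing agent $i$ for whom $L_i-\ell_i$ lies in one part $P_i$, while $\ell_i$ lies in another part $Q_i$. Take any such agent and merge $P_i$ with $Q_i$. The union contains at least $(|P_i|-1)+(|Q_i|-1)+1$ lists, so it is tight, and agent $i$ is no longer crossing. After $|V|-1$ merges one part remains, and every agent has been used exactly once. The pair $\{f_i,\ell_i\}$ joins the two parts merged by $i$, so these pairs form a spanning tree.

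\emph{Step 3: distribute the tokens.}
Give all tokens to $V$, and undo the merges in reverse order. When $P_i\cup Q_i$ is split, divide its tokens as follows: $Q_i$ gets the $|Q_i|$ tokens with the smallest keys $\kappa_i$, and $P_i$ gets the rest. In the end each $v\in V$ holds one token $\rho(v)$.

The entry $\ell_i$ lies in $Q_i$ and all its predecessors lie in $P_i$, so $\ell_i$ is a record for $i$. So is $f_i$, which has no predecessor. Thus the records span $V$.
\end{proof}

Algorithm~\ref{alg:main} applies this lemma repeatedly. Let $U$ be the set of chores of $K$ not yet placed. Call bundle $v$ \emph{safe} for agent $i<n$ if
\begin{equation}\label{eq:safe}
c_i(X_v)-\mu_i\le\lambda\,c_i(e)\qquad\text{for all }e\in X_v\cup U .
\end{equation}
Favorites are safe, and safe bundles are $\lambda$-feasible. Let $L_i$ list the bundles currently safe for $i$ in nondecreasing order of $c_i$. The algorithm maintains the following invariant:
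\begin{center}
\emph{The lists $L_1,\dots,L_{n-1}$ span $V$.}
\end{center}

\begin{algorithm}[t]
\caption{Building the bundles without agent $n$}\label{alg:main}
\begin{algorithmic}[1]
\Require $c_1,\dots,c_{n-1}$, $\lambda$, $K$ and $t_1,\dots,t_k$ as in Assumptions~\ref{as:add} and~\ref{as:coll}
\Ensure A partition of $M$ satisfying the invariant
\State $U\gets K$, and $X_v\gets\emptyset$ for all $v\in V$
\For{$i=1,\dots,(|K|\bmod n)$} \Comment{opening phase}
  \State Move a chore of $U$ that is cheapest for agent $i$ from $U$ to $X_i$
\EndFor
\While{$U\ne\emptyset$} \Comment{full rounds}
  \State Choose any $R\subseteq U$ with $|R|=n$
  \State Obtain $\rho$ from Lemma~\ref{lem:records} with the current lists, tokens $R$ and keys $\kappa_i=c_i$
  \State $X_v\gets X_v+\rho(v)$ for all $v$, and $U\gets U\setminus R$
\EndWhile
\For{$j=1,\dots,k$} \Comment{tail steps}
  \State Take as tokens $t_j$, with key $1$ for everyone, and $n-1$ blanks, with key $0$
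  \State Obtain $\rho$ from Lemma~\ref{lem:records} with the current lists, and add $t_j$ to bundle $\rho^{-1}(t_j)$
\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:add} and~\ref{as:coll}, one can compute from $c_1,\dots,c_{n-1}$, in polynomial time, a partition of $M$ into $n$ bundles with the following property. Whichever bundle agent $n$ takes, the other bundles can be assigned to agents $1,\dots,n-1$ so that each of them receives a $\lambda$-feasible bundle.
\end{theorem}

We check the invariant for each of the three phases.

\begin{proposition}\label{prop:open}
After the opening phase, the invariant holds and $n$ divides $|U|$.
\end{proposition}
\begin{proof}
The divisibility is immediate. Since $X_n$ is empty, $\mu_i=0$ and bundle $n$ is safe for every $i<n$. The bundle $X_i$ is either empty or a single chore that costs agent $i$ no more than any chore of $U$. In both cases it is safe for $i$. The pairs $\{i,n\}$ form a spanning tree.
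\end{proof}

\begin{proposition}\label{prop:round}
A full round preserves the invariant.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:records}, it suffices to show that a record $v$ of an agent $i$ is safe for her after the round. Let $X$, $U$ and $\mu_i$ refer to the state before the round. Fix $u\ne v$, put $x=\rho(v)$ and $y=\rho(u)$, and let $e\in(X_v+x)\cup(U\setminus R)$. We must prove that
\[
D:=c_i(X_v)-c_i(X_u)+c_i(x)-c_i(y)\le\lambda\,c_i(e).
\]
All chores involved belong to $K$, and $e\ne y$. Also $e\in X_v\cup U$, so \eqref{eq:safe} gives $c_i(X_v)-\mu_i\le\lambda c_i(e)$.

\medskip\noindent\textbf{Case 1: $c_i(X_u)\ge c_i(X_v)$.}
Then $D\le c_i(x)-c_i(y)\le\lambda c_i(e)$ by \eqref{eq:coll}.

\medskip\noindent\textbf{Case 2: $c_i(X_u)<c_i(X_v)$ and $u$ is safe for $i$.}
Here $u$ precedes the record $v$ in $L_i$, so $c_i(x)\le c_i(y)$. Hence $D\le c_i(X_v)-\mu_i\le\lambda c_i(e)$.

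\medskip\noindent\textbf{Case 3: $c_i(X_u)<c_i(X_v)$ and $u$ is not safe for $i$.}
Some $d\in X_u\cup U$ satisfies $\lambda c_i(d)<c_i(X_u)-\mu_i$. Since $v$ is safe and $y\in U$,
\[
\lambda c_i(y)\ge c_i(X_v)-\mu_i>c_i(X_u)-\mu_i ,
\]
so $d\ne y$. Now \eqref{eq:coll} gives $c_i(x)-c_i(y)\le\lambda c_i(d)<c_i(X_u)-\mu_i$. Therefore $D<c_i(X_v)-\mu_i\le\lambda c_i(e)$.
\end{proof}

\begin{proposition}\label{prop:tail}
A tail step preserves the invariant.
\end{proposition}
\begin{proof}
Now $U=\emptyset$, and the step does not decrease any $\mu_i$. Let $v$ be a record for $i$. If $v$ receives a blank, it is unchanged and stays safe. If $v$ receives $t_j$, then it is the first entry of $L_i$, since every other token has a smaller key. So $v$ was a favorite of $i$, and its new cost is at most $\mu_i+c_i(t_j)$. By the definition of a common tail, $c_i(t_j)\le c_i(e)\le\lambda c_i(e)$ for all $e\in X_v+t_j$. Thus $v$ stays safe, and Lemma~\ref{lem:records} completes the proof.
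\end{proof}

The final partition therefore satisfies the invariant, and Lemma~\ref{lem:match} supplies the assignments required by Theorem~\ref{thm:main}. It remains to bound the running time.

\subsection{Time Complexity and Consequences}

The algorithm calls Lemma~\ref{lem:records} at most $m$ times. Condition \eqref{eq:hall} holds if and only if, for every $v\in V$, the agents can be matched to distinct entries of their lists other than $v$. Indeed, given such matchings, choosing $v\in W$ shows that $a(W)\le|W|-1$. Conversely, under \eqref{eq:hall} the lists of any $s\ge1$ agents cover at least $s+1$ elements, so Hall's theorem applies. Thus \eqref{eq:hall} can be tested with $n$ bipartite matching computations. Step~1 makes at most $n^2$ deletions, Step~2 finds each merge by inspecting the lists, and Step~3 only sorts keys.

The tail need not be supplied. Repeatedly delete a chore that is cheapest among the remaining ones for all of the first $n-1$ agents, until there is none. Any two candidates for a deletion have equal costs for each of these agents. Hence, up to exchanging such chores, what remains is a subset of $K$, and Assumption~\ref{as:coll} holds for it. Altogether, the number of arithmetic operations and comparisons is polynomial in $n$ and $m$. This proves Theorem~\ref{thm:main}.

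\begin{corollary}\label{cor:main}
Let $c_1,\dots,c_{n-1}$ be additive and let $c_n$ be monotone.
\begin{enumerate}
\item If $c_1,\dots,c_{n-1}$ are collective, or more generally $1$-collective outside a common tail, then an EFX allocation exists. This includes the case where they are $2$-ratio-bounded.
\item If $c_1,\dots,c_{n-1}$ are $3$-ratio-bounded, then a tEFX allocation exists.
\end{enumerate}
In both cases such an allocation, in which agent $n$ envies nobody, can be computed in polynomial time with $n$ evaluations of $c_n$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\lambda=1$ or $\lambda=2$, respectively, and let agent $n$ take a favorite bundle.
\end{proof}

\section{EFX Existence for Three Agents with One $3/2$-ratio-bounded Cost Function}\label{sec:three}

For three agents, a stronger assumption on the first agent lets us drop every assumption on the second except additivity.

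\begin{theorem}\label{thm:three}
Let $n=3$. If $c_1$ is additive and $3/2$-ratio-bounded, $c_2$ is additive, and $c_3$ is monotone, then an EFX allocation exists.
\end{theorem}

Assume $M\ne\emptyset$, and scale $c_1$ so that every chore costs between $2$ and $3$. We may take $c_3$ to be strictly monotone. Indeed, replacing $c_3(S)$ by $c_3(S)+\varepsilon|S|$ for a small $\varepsilon>0$ preserves all strict comparisons, so an EFX allocation for the new function is EFX for the old one. Set aside a chore $z$ that is cheapest for agent~2. Favorites and feasibility below refer to partitions of $M-z$.

\begin{lemma}\label{lem:finish}
Let $(A,B,C)$ be a partition of $M-z$. Suppose that $B$ is a favorite of agent~2, that $C$ is EFX-feasible for agent~3, and that $c_1(A)\le c_1(B)+4$ and $c_1(A)\le c_1(C)+2$. Then giving $A$, $B+z$, $C$ to agents $1,2,3$ is an EFX allocation.
\end{lemma}
\begin{proof}
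For agent~1, the cost of $A$ exceeds that of $B+z$ or $C$ by at most $2$, and every chore costs her at least $2$. For agent~2, every $e\in B+z$ satisfies $c_2(B+z-e)\le c_2(B)$, and $B$ was a favorite. For agent~3, adding $z$ to another bundle preserves feasibility.
\end{proof}

Call an ordered partition $(A,B,C)$ of $M-z$ \emph{good} if $B$ is a favorite of agent~2 and
\[
c_1(A)\le c_1(B)+4,\qquad c_1(A)\le c_1(C).
\]
For example, $(\emptyset,\emptyset,M-z)$ is good.

\begin{lemma}\label{lem:blocked}
Suppose that no ordering of a partition of $M-z$ is good, and let $F$ be a favorite of agent~2 in it. Then each of the other two bundles costs agent~1 more than $c_1(F)+4$.
\end{lemma}
\begin{proof}
Otherwise we get a good ordering by putting $F$ second and putting first whichever other bundle is cheaper for agent~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Choose a good partition $(A,B,C)$ by the following criteria, in order: maximize $\mu_3$; minimize the number of favorites of agent~3; minimize $|C|$. If $C$ is EFX-feasible for agent~3, Lemma~\ref{lem:finish} applies.

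Otherwise some $s\in C$ has $c_3(C-s)>\mu_3$. In particular, $A$ or $B$ is a favorite of agent~3. Put $C'=C-s$ and $\sigma=c_1(s)\in[2,3]$, and consider
\[
P_A=(A+s,\,B,\,C'),\qquad P_B=(A,\,B+s,\,C').
\]
Neither is worse than $(A,B,C)$ under the first two criteria. By strict monotonicity, adding $s$ to a favorite of agent~3 is strictly better under those criteria. Our choice therefore implies:
\begin{itemize}
\item[(a)] neither $P_A$ nor $P_B$ has a good ordering with $C'$ last;
\item[(b)] if $F\in\{A,B\}$ is a favorite of agent~3, then $P_F$ has no good ordering.
\end{itemize}

\noindent\textbf{Case 1: $B$ is a favorite of agent 3.}
By (b), Lemma~\ref{lem:blocked} applies to $P_B$. We have $c_1(A)\le c_1(B+s)+4$ and $c_1(A)\le c_1(C')+3$, so neither $B+s$ nor $C'$ is a favorite of agent~2 in $P_B$. Her favorite is thus $A$, and
\[
c_2(B)\le c_2(A)\le c_2(C'),\qquad c_1(A)+4<c_1(B)+\sigma,\qquad c_1(A)+4<c_1(C').
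\]
It follows that $B$ is a favorite of agent~2 in $P_A$, that $c_1(A+s)<c_1(B)+2\sigma-4\le c_1(B)+2$, and that $c_1(A+s)<c_1(C')$. So $P_A$ is good, contradicting (a).

\medskip\noindent\textbf{Case 2: $A$ is a favorite of agent 3.}
By (b), Lemma~\ref{lem:blocked} applies to $P_A$. Since $c_2(B)\le c_2(A+s)$, one of $C'$ and $B$ is a favorite of agent~2 in $P_A$.

\smallskip\noindent\emph{Case 2.1: $C'$ is such a favorite.}
Then $c_1(C')+4<c_1(A)+\sigma$ and $c_1(C')+4<c_1(B)$. Hence
\[
c_1(C)<c_1(A)+2\sigma-4\le c_1(A)+2,\qquad c_1(C)<c_1(B).
\]
Lemma~\ref{lem:finish}, applied to $(C,B,A)$, gives an EFX allocation.

\smallskip\noindent\emph{Case 2.2: $B$ is such a favorite.}
Then $c_1(B)+4<c_1(A)+\sigma$ and $c_1(B)+4<c_1(C')$. Together with $c_1(A)\le c_1(B)+4$ and $2\le\sigma\le3$, these give
\[
|c_1(A)-c_1(B+s)|\le2,\qquad \max\{c_1(A),c_1(B+s)\}<c_1(C').
\]
If $A$ or $B+s$ were a favorite of agent~2 in $P_B$, then $P_B$ would have a good ordering with $C'$ last, contrary to (a). So her favorite in $P_B$ is $C'$. The bundle $A$ is still a favorite of agent~3 in $P_B$. Lemma~\ref{lem:finish}, applied to $(B+s,C',A)$, gives an EFX allocation.
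\end{proof}

\subsection{One Additive Agent Is Not Enough}

A single additive function always has a common tail containing every chore. The next example therefore shows that, in the general form of Corollary~\ref{cor:main}(1), the hypothesis cannot be imposed on only $n-2$ agents. Its layout, with large chores in all bundles but one, follows \cite{HT}.

\begin{proposition}\label{prop:counter}
There is an instance with nine chores, one additive agent and two monotone agents that has no EFX allocation.
\end{proposition}
\begin{proof}
The chores are $h_1,h_2,s,b_1,b_2,b_3,b_4,g_1,g_2$. Agent~1 is additive, with $c_1(h_j)=125$, $c_1(s)=100$, $c_1(b_j)=10$ and $c_1(g_j)=1$. Let
\[
E_2=\{\{b_1,b_2\},\{b_3,b_4\}\},\qquad E_3=\{\{b_1,b_3\},\{b_2,b_4\}\}.
\]
For $i\in\{2,3\}$, a set is \emph{$i$-heavy} if it contains $s$, at least one $g$-chore, and a pair from $E_i$. Define the monotone function
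\[
c_i(S)=|S|+10\cdot\mathbf 1[S\cap\{h_1,h_2\}\ne\emptyset]+20\cdot\mathbf 1[S\text{ is $i$-heavy}].
\]
Suppose that an EFX allocation exists. If two of $h_1,h_2,s$ share a bundle, then another bundle contains none of the three. That bundle costs every agent less than a single $h$-chore, so the owner of the first bundle violates EFX. The bundles are therefore $Y_1\ni h_1$, $Y_2\ni h_2$ and $Z\ni s$.

\medskip\noindent\textbf{Case 1: $Z$ contains a $g$-chore and at least three $b$-chores.}
If agent~1 owns $Z$, then deleting a $g$-chore leaves cost at least $130$. Some $Y_j$ has no $b$-chore and costs her at most $126$. If agent $i\in\{2,3\}$ owns $Z$, then $Z$ contains a pair from $E_i$, and deleting a $b$-chore outside this pair leaves an $i$-heavy set. That set costs her at least $24$, whereas $c_i(Y_1)\le19$. Either way EFX fails.

\medskip\noindent\textbf{Case 2: $Z$ contains no $g$-chore, or at most two $b$-chores.}
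At least two agents find $Z$ cheaper than a single $h$-chore. If $Z$ has no $g$-chore, agents~2 and~3 do. If $Z$ has at most two $b$-chores, then $c_1(Z)\le122$, and $Z$ is $i$-heavy for at most one $i$ because $E_2\cap E_3=\emptyset$.

One of these two agents owns some $Y_j$, and EFX forces $Y_j=\{h_j\}$. Then $Y_{3-j}$ contains at least two chores besides $h_{3-j}$. After one of them is deleted, this bundle still costs every agent more than $\{h_j\}$. So EFX fails again.
\end{proof}

\section{tEFX Existence for $n-2$ Cost Functions of Ratio at Most Two}

For tEFX, Lemma~\ref{lem:records} allows a second unrestricted agent for every $n$.

\begin{theorem}\label{thm:tefx}
Let $n\ge3$, let $c_1,\dots,c_{n-2}$ be additive and $2$-ratio-bounded, and let $c_{n-1},c_n$ be monotone. There is a tEFX allocation in which agent $n-1$ has an EFX-feasible bundle and agent $n$ envies nobody.
\end{theorem}

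\begin{proof}
Assume $M\ne\emptyset$ and write $p=n-1$. For $i\le n-2$ and a partition $X$ of $M$, put
\[
\Delta_i=\max_{x\in M}c_i(x),\qquad G_i(X)=\{v\in V: c_i(X_v)\le\mu_i+\Delta_i\}.
\]
Since $\Delta_i\le2c_i(e)$ for every chore $e$, all bundles in $G_i(X)$ are tEFX-feasible for $i$.

A \emph{configuration} consists of a partition $X$ of $M$, a forest on $V$ with one edge inside $G_i(X)$ for each $i\le n-2$, and a favorite $f$ of agent $p$. The forest has two components. Let $W$ be the one containing $f$, and let $Q$ be the other. A configuration exists: take $X_n=M$, the edges $\{i,i+1\}$ for $i\le n-2$, and $f=1$.

Choose a configuration by the following criteria, in order: maximize $\mu_p$; minimize the number of favorites of $p$; minimize $|W|$; maximize $\sum_{v\in W}|X_v|$. If some $v\in Q$ is EFX-feasible for $p$, then the edge $\{f,v\}$ for agent $p$ completes a spanning tree. Agent $n$ takes a favorite, and Lemma~\ref{lem:match} gives the required allocation.

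Suppose instead that every $v\in Q$ has a chore $d_v\in X_v$ with $c_p(X_v-d_v)>\mu_p$. We construct a better configuration.

First, if the edge of agent $i$ lies in $W$, then $G_i(X)\subseteq W$. To see this, delete her edge, and let $w$ be its endpoint that is now separated from $f$. If $G_i(X)$ contained some $v\in Q$, the new edge $\{w,v\}$ would give a configuration with smaller $|W|$.

Now apply Lemma~\ref{lem:records} to each component and to the agents whose edges lie in it. Order all lists by nondecreasing cost, and give all agents the same keys.
\begin{itemize}
\item On $W$, use the lists $G_i(X)$, one token of key $1$, and all other tokens of key $0$. Let $u$ receive the key $1$.
\item On $Q$, use the lists $G_i(X)\cap Q$, one token of key $-1$, and all other tokens of key $0$. Let $v$ receive the key $-1$.
\end{itemize}
Move $d_v$ from $X_v$ to $X_u$, and call the result $X'$. We claim that every record $t$ of an agent $i$ lies in $G_i(X')$. Below, $\mu_i$ refers to $X$.

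\medskip\noindent\textbf{Case 1: the edge of $i$ lies in $W$.}
Since $v\notin G_i(X)$, every bundle of $X'$ costs her at least $\mu_i$. If $t\ne u$, then $c_i(X'_t)=c_i(X_t)\le\mu_i+\Delta_i$. If $t=u$, then $u$ is first in her list, so $c_i(X_u)=\mu_i$ and again $c_i(X'_t)\le\mu_i+\Delta_i$.

\medskip\noindent\textbf{Case 2: the edge of $i$ lies in $Q$.}
We have $c_i(X'_t)\le\mu_i+\Delta_i$, and only bundle $v$ has become cheaper. So it suffices to compare $t$ with $v$ when $t\ne v$. Either $v\notin G_i(X)$, or $v$ follows $t$ in her list, because $t$ is a record and $v$ has the smaller key. In both cases $c_i(X_t)\le c_i(X_v)$, and hence $c_i(X'_t)\le c_i(X'_v)+\Delta_i$.

\medskip
This proves the claim. The two trees of records thus form a valid forest for $X'$, with components $W$ and $Q$. For agent $p$, bundle $v$ costs more than $\mu_p$ both before and after the move, and no other bundle has become cheaper. If one of her favorites has become costlier, then $X'$, with any favorite of $p$, is better under the first two criteria. Otherwise we keep $f$. The first three criteria are then unchanged, and $W$ holds one more chore. Both outcomes contradict the choice of the configuration.
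\end{proof}

\section{Conclusion and Future Work}

Yin and Mehta assumed both collectivity and an identical ordering. Together with \cite{KMS}, our main theorem shows that either assumption alone, imposed on all but one agent with additive costs, gives EFX in polynomial time for any number of agents. For three agents of whom two are additive, a ratio bound of $3/2$ on one of those two also suffices.

We have not settled EFX for three general additive agents. A natural next step is to raise the constant $3/2$ in Theorem~\ref{thm:three}. It would also be interesting to determine which ratio bounds $\alpha$ guarantee EFX when $n-1$ agents are $\alpha$-ratio-bounded: $\alpha=2$ does, while the four-agent instance of \cite{HT} shows that $\alpha=20$ does not. Finally, our proofs of Theorems~\ref{thm:three} and~\ref{thm:tefx} give finite local searches, for which we have no polynomial bound.

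\end{document}
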